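\documentclass{article}

\usepackage{fullpage,times,hyperref}
\usepackage{algorithm,algorithmic}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{definition}{Definition}

\def\wh{\widehat}
\def\wt{\widetilde}
\def\X{\mathcal{X}}
\def\Y{\mathcal{Y}}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\F{\mathbb{F}}
\def\rec{\mathsf{R}}
\def\one{\mathbf{1}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\soft}{soft}

\title{Lossless Label Compression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Label compression replaces the $d$ outputs of a predictor by $m \ll d$ linear combinations of them.
We show that for a large family of losses this can be done without increasing the loss of any predictor on any example.
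With a random matrix $A$ of $O(k\log(ed/k))$ rows, a simple decoder $\rec$ satisfies
$\|\rec(Az)\|_1+\sqrt{k}\,\|\rec(Az)-z\|_2\le\|z\|_1$ for all $z\in\R^d$.
Compressing and decoding therefore never increases a $1$-Lipschitz loss with an $\ell_1$ penalty of weight $1/\sqrt k$.
The same method never increases the $\ell_1$ distance to any $k$-sparse label vector.
For convex losses, the result is a reduction to a convex problem with $m$ outputs that has regret factor one and no sparsity error, for every distribution and every class of competing predictors.
We also classify the convex one-against-all losses that attain their minima.
Lossless compression takes $\Theta(k\log(ed/k))$ outputs if the loss on an absent label has a sharp minimum, and all $d$ outputs otherwise.
With $O(k\log^2 d)$ outputs, decoding and evaluating a piecewise linear loss take time polynomial in $k$ and $\log d$.
\end{abstract}

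\section{Introduction}

Consider a system that tags documents from a vocabulary of $d$ labels, where $d$ is in the millions.
For a document $x$, it computes a score vector $F(x)\in\R^d$, perhaps as $B^\top x$, and it is charged a loss $\ell(F(x),y)$ against the true tags $y$.
To make the system smaller, we may fix a matrix $A$ with few rows, keep only the predictor $AF$, and recover scores from it with a decoder $\rec$.
For a linear predictor, this reduces the number of weight vectors from $d$ to the number of rows of $A$.
How much accuracy must be given up?

Hsu, Kakade, Langford, and Zhang~\cite{hklz09} introduced this use of compressed sensing and identified two costs.
The first is that decoding is imperfect.
Their regret bound has a constant factor and an additive \emph{sparsity error}, which no amount of data removes.
It vanishes when $\E[y|x]$ is sparse, but, as they point out, this can fail even if every $y$ is sparse.
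The second is that the compressed problem may be harder to fit than the original.
For a fixed linear predictor and a Gaussian matrix with $m$ rows, they bound this cost by a factor $1+O(1/\sqrt m)$.

\medskip\noindent{\bf Compression without loss.}
Both costs seem unavoidable, since $Az$ does not determine $z$.
However, the decoder does not have to find $z$.
It only has to find a prediction that is at least as good.
We therefore ask for
\begin{equation}\label{eq:lossless}
\ell(\rec(Az),y)\ \le\ \ell(z,y)\qquad\text{for all $z\in\R^d$ and all labels $y$.}
\end{equation}
Here a single output, chosen before $y$ is known, must do as well as every point of an affine subspace of dimension at least $d-m$.
We show that this is possible with $m$ logarithmic in $d$.

\medskip\noindent{\bf Our contributions.}
The main result is a recovery guarantee with no error term.
If $A$ has the restricted isometry property of order $O(k)$, then $\ell_1$ minimization followed by one step of shrinkage gives
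\begin{equation}\label{eq:master}
\|\rec(Az)\|_1+\sqrt k\,\|\rec(Az)-z\|_2\ \le\ \|z\|_1\qquad\text{for all } z\in\R^d
\end{equation}
(Theorem~\ref{thm:main}).
Whatever error the decoder makes is paid for by a decrease in the $\ell_1$ norm.
From this inequality and its proof we develop the following.
\begin{enumerate}
\item Lossless compression, with the optimal order of rows, for Lipschitz losses with an $\ell_1$ penalty on the scores.
This covers the penalized softmax, multi-class hinge, and squared losses (Corollary~\ref{cor:lip}).
For sparse labels, the absolute and quantile losses need no added penalty (Theorem~\ref{thm:sharp}).

\item A reduction in which both costs above are zero.
It preserves convexity and has regret factor one relative to any class of predictors (Theorem~\ref{thm:regret}).
For linear prediction, a fixed number of weight vectors suffices to compete with all $d$ of them to any accuracy (Theorem~\ref{thm:linear}).

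\item A classification of the convex one-against-all losses that attain their minima.
For $k$-sparse binary labels, the least $m$ for which \eqref{eq:lossless} is possible is either $\Theta(k\log(ed/k))$ or exactly $d$, and two one-sided derivatives decide which (Theorem~\ref{thm:dichotomy}).

\item A code with $O(k\log^2d)$ rows for which the decoder and the compressed loss can be computed exactly in time polynomial in $k$ and $\log d$ (Theorem~\ref{thm:fast}).
\end{enumerate}

The approach has limits.
The compressed problem is one convex problem with $m$ outputs, rather than $m$ separate least-squares problems, and the unpenalized squared, hinge, and logistic losses are not covered.
We show that neither restriction can be dropped.
We have not optimized constants, and the algorithms in item~4 use the ellipsoid method.

\medskip\noindent{\bf Prior work.}
Output codes go back to~\cite{db95}.
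Since~\cite{hklz09}, labels have been compressed with principal components~\cite{tl12}, count-min sketches~\cite{mach19}, incoherent matrices~\cite{zs23}, and polytope embeddings~\cite{nwkf24}.
The guarantees for these methods contain an approximation term or assume low noise.
The closest exact result we know is the convex surrogate of dimension $\lceil\log_2d\rceil$ for multi-class prediction with a reject option~\cite{rta15}.
It is consistent when the learner may use all functions, but its authors report that it performs poorly with linear predictors.
Property~\eqref{eq:lossless} applies to every predictor, so it also rules out a loss of expressive power.

In compressed sensing, the usual guarantee bounds the recovery error by the tail of the signal~\cite{crt06,cdd09}, and it is closely tied to the widths of the $\ell_1$ ball~\cite{kt07}.
It is also known that the $\ell_1$ norm grows linearly along the null space as one moves away from a \emph{sparse} vector, and that this holds up to a tail term for other vectors~\cite{fr13,rba20}.
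Inequality~\eqref{eq:master} removes the tail term.

Both steps of our decoder have been used before.
The first is the square-root Lasso~\cite{bcw11}, which does not need to know the noise level~\cite{pj22}.
The second follows the Misra--Gries summary~\cite{mg82,achpwy13} and its matrix version~\cite{liberty13}, whose errors are charged to the mass they remove.
Those summaries are nonlinear and read the vector itself.
We obtain the same kind of accounting from a linear sketch, simultaneously for all vectors that share it.
Our fast code combines expanders with inner codes, as in~\cite{bgiks08,glr08,glps17,ci15}, and our volume bound follows~\cite{dipw10,fpru10}.

\section{Preliminaries}

Examples $(x,y)$ lie in $\X\times\Y$.
A predictor is a map $F:\X\to\R^d$, and a loss is a map $\ell:\R^d\times\Y\to\R$.
Convexity and Lipschitz continuity of a loss always refer to its first argument.
A vector is $k$-sparse if its support has size at most $k$.
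We write $v_U$ for the restriction of $v$ to the coordinates in $U$, $\one_U$ for the indicator vector of $U$, $e_j$ for the $j$th unit vector, and $a_j$ for the $j$th column of $A$.
Soft thresholding is defined by
\[
\soft_\theta(w)_j=\sign(w_j)\max\{|w_j|-\theta,0\}.
\]
In statements about distributions, we assume that the maps involved are measurable and that the risks and their infima are finite.

\section{Learning and Prediction}

\subsection{Learning Compressed Scores}

Fix a compression function $A\in\R^{m\times d}$ and a norm $N$ on $\R^m$.
We train a predictor $H:\X\to\R^m$ with the \emph{compressed loss}
\begin{equation}\label{eq:L}
L(h,y)\ =\ \inf_{z\in\R^d}\ \ell(z,y)+N(h-Az).
\end{equation}
When it is finite, $L$ is $1$-Lipschitz with respect to $N$, and it is convex if $\ell$ is.

The compressed loss is optimistic, because the vector $z$ in \eqref{eq:L} is chosen after seeing $y$.
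So compression cannot make a predictor look worse during training.
The difficulty is to achieve the same loss at test time, when $y$ is unknown.

\subsection{Predicting Without Loss}

\begin{definition}
A matrix $A\in\R^{m\times d}$ and a map $\rec:\R^m\to\R^d$ are \emph{lossless} for $\ell$ if \eqref{eq:lossless} holds.
They are \emph{lossless with residual norm $N$} if, moreover,
\[
\ell(\rec(h),y)\ \le\ \ell(z,y)+N(h-Az)\qquad\text{for all } h\in\R^m,\ z\in\R^d,\ y\in\Y.
\]
\end{definition}

Three features of the definition matter below.
\begin{enumerate}
\item The competing prediction $z$ is arbitrary. It may be dense, and it may depend on $A$ and $y$.
\item The output $\rec(h)$ need not satisfy $A\rec(h)=h$.
\item For a pair with residual norm $N$, the compressed loss is finite and satisfies
\begin{equation}\label{eq:sandwich}
\ell(\rec(h),y)\le L(h,y)\qquad\text{and}\qquad L(Az,y)\le\ell(z,y).
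\end{equation}
\end{enumerate}
Our upper bounds use the stronger form of the definition, and our lower bounds use the weaker one.

\section{Algorithms}

The reduction is given in Algorithms~\ref{alg:train} and~\ref{alg:rec}.
The prediction on a test point $x$ is $\rec(H(x))$.

\begin{algorithm}[h]
\caption{Training}\label{alg:train}
\begin{algorithmic}
\STATE {\bf parameters} matrix $A$, residual norm $N$, a learning algorithm for $m$ outputs
\STATE {\bf input} examples from $\X\times\Y$
\STATE run the learning algorithm on the examples with the loss $L$ in \eqref{eq:L}
\STATE {\bf output} the resulting predictor $H:\X\to\R^m$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[h]
\caption{Reconstruction}\label{alg:rec}
\begin{algorithmic}
\STATE {\bf parameters} matrix $A$, integer $K\ge1$, norm $\nu$ on $\R^m$
\STATE {\bf input} $h\in\R^m$
\STATE $w\gets$ any minimizer of $\|w\|_1+\nu(h-Aw)$
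\STATE $\theta\gets0$ if $w$ is $K$-sparse; otherwise $\theta\gets$ the positive solution of $\sum_j\min\{|w_j|,\theta\}=K\theta$
\STATE {\bf output} $\rec(h)=\soft_\theta(w)$
\end{algorithmic}
\end{algorithm}

The threshold $\theta$ exists because $\sum_j\min\{|w_j|/\theta,1\}$ falls continuously from $|\supp(w)|$ to $0$ as $\theta$ grows.
It can be found by sorting.
At most $K$ entries of $w$ exceed $\theta$ in magnitude, so the output is $K$-sparse.

\subsection{Compression Functions}\label{sec:compression}

We use the following form of the robust null space property~\cite{fr13}.

\begin{definition}
Given $A$ and a norm $\nu$ on $\R^m$, let $\|v\|_A=\|v\|_1+\nu(Av)$.
The pair $(A,\nu)$ has the \emph{$(K,\rho)$-null space property} ($(K,\rho)$-NSP) if $\|v_U\|_1\le\rho\|v\|_A$ for all $v\in\R^d$ and all sets $U$ of at most $K$ coordinates.
\end{definition}

A matrix is \emph{$(s,\delta)$-RIP} if $\big|\|Av\|_2^2-\|v\|_2^2\big|\le\delta\|v\|_2^2$ for all $s$-sparse $v$.
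For $s\le d$, a matrix with $m=O(s\log(ed/s))$ rows and independent $N(0,1/m)$ or $\pm1/\sqrt m$ entries is $(s,0.6)$-RIP with high probability~\cite{bddw08}.
For $s>d$ we use the identity.
By a standard argument, recalled in Section~\ref{sec:proof-main}, every $(s,0.6)$-RIP matrix satisfies
\begin{equation}\label{eq:width}
\|v\|_2\ \le\ 3s^{-1/2}\|v\|_1+1.6\|Av\|_2\qquad\text{for all } v\in\R^d.
\end{equation}
Since $\|v_U\|_1\le\sqrt K\|v\|_2$, it has the $(K,\rho)$-NSP with $\nu=1.6\rho^{-1}\sqrt K\,\|\cdot\|_2$ whenever $s\ge9K/\rho^2$.

\subsection{Reconstruction Guarantees}

\begin{theorem}\label{thm:main}
Let $k\ge1$ be an integer and let $A$ be $(576k,0.6)$-RIP.
Run Algorithm~\ref{alg:rec} with $K=4k$ and $\nu=13\sqrt k\,\|\cdot\|_2$.
Then for all $h\in\R^m$ and $z\in\R^d$,
\[
\|\rec(h)\|_1+\sqrt k\,\|\rec(h)-z\|_2\ \le\ \|z\|_1+26\sqrt k\,\|h-Az\|_2 .
\]
\end{theorem}

The proofs for this section are in Section~\ref{sec:proofs}.
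Theorem~\ref{thm:main} contains the usual recovery guarantee.
Indeed, if $k=4s$ and $|S|=s$, then $\|z\|_1-\|\rec(h)\|_1\le\|z_{S^c}\|_1+\sqrt s\,\|\rec(h)-z\|_2$, and so
\[
\|\rec(h)-z\|_2\ \le\ s^{-1/2}\|z_{S^c}\|_1+52\|h-Az\|_2 .
\]
Thus $\rec$ is a valid reconstruction algorithm in the sense of~\cite{hklz09}.

\medskip\noindent{\bf Penalized losses.}
The next result makes no sparsity assumption on the labels or on the predictions.

\begin{corollary}\label{cor:lip}
Let $\tau>0$, and let $A$ and $\rec$ be as in Theorem~\ref{thm:main}.
\begin{enumerate}
\item[(a)] If $f$ is $\lambda$-Lipschitz in the Euclidean norm and $k\ge\lambda^2/\tau^2$, then $(A,\rec)$ is lossless for $f(z,y)+\tau\|z\|_1$, with residual norm $26\tau\sqrt k\,\|\cdot\|_2$.
\item[(b)] Suppose $\|y\|_2\le r$ for all $y\in\Y$, and $k\ge4r^2/\tau^2$.
If $\rec$ is followed by projection onto the Euclidean ball of radius $r$, the pair is lossless for $\|z-y\|_2^2+2\tau\|z\|_1$, with residual norm $52\tau\sqrt k\,\|\cdot\|_2$.
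\end{enumerate}
The order $k\log(ed/k)$ of the number of rows in (a) is optimal.
For an absolute constant $k_0$ and $k_0\le k\le d$, every lossless pair for the loss $-z^\top y+\|z\|_1/\sqrt k$, with $\Y$ the unit ball, has $m=\Omega(k\log(ed/k))$.
\end{corollary}

The softmax cross-entropy and the multi-class hinge loss are $\sqrt2$-Lipschitz in the scores, with or without fixed offsets.
With a penalty $\tau\|z\|_1$, they can therefore be compressed to $O(\lceil\tau^{-2}\rceil\log d)$ outputs.
One pair $(A,\rec)$ serves all losses in~(a) at once.

\medskip\noindent{\bf Sharp losses.}
When the labels are sparse, the loss on the absent labels can play the role of the penalty.
For $0<\tau\le1$, call $\ell(z,y)=\sum_j\phi(z_j,y_j)$ \emph{$\tau$-sharp} if each $\phi(\cdot,b)$ is $1$-Lipschitz and the function $\phi(t,0)-\tau|t|$ is nonincreasing for $t\le0$ and nondecreasing for $t\ge0$.
The absolute loss is $1$-sharp.
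The quantile loss $\max\{\tau(t-b),(1-\tau)(b-t)\}$ is $\tau$-sharp for $\tau\le1/2$.

\begin{theorem}\label{thm:sharp}
Let $\Y$ be any set of $k$-sparse real vectors.
Suppose $(A,\nu)$ has the $(K,\rho)$-NSP with $K=\lceil4k/\tau\rceil$ and $\rho=\tau/32$.
Then $A$ and Algorithm~\ref{alg:rec} are lossless for every $\tau$-sharp loss, with residual norm $2\tau\nu$.
\end{theorem}

In particular, $O(k\log(ed/k))$ measurements of any vector $z$ determine a vector that is at least as close as $z$ to every $k$-sparse $y$:
\[
\|\rec(Az)-y\|_1\ \le\ \|z-y\|_1 .
\]

\medskip\noindent{\bf Running time.}
Both Algorithm~\ref{alg:rec} and the loss $L$ involve a convex program in $d$ variables.
With a suitable code, these programs can be solved without looking at most of the labels.

\begin{theorem}\label{thm:fast}
Fix a rational $\tau\in(0,1]$, and let $d\ge2$.
There is a random matrix $A$ with $m=O(k\log^2d)$ rows and a description of size $\mathrm{poly}(k,\log d)$ such that the following hold.
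\begin{enumerate}
\item[(a)] With probability at least $1-1/d$, the hypothesis of Theorem~\ref{thm:sharp} holds with $\nu=(64/\tau)\|\cdot\|_1$.
\item[(b)] For rational $h$, the nonzero entries of $\rec(h)$ can be computed exactly in time polynomial in $k$, $\log d$, and the bit length of the input.
\item[(c)] The same is true of $L(h,y)$ and a subgradient of $L(\cdot,y)$ at $h$, where $N=2\tau\nu$, $y$ is $k$-sparse, and the loss is $\tau$-sharp with each $\phi(\cdot,b)$ convex and given by finitely many rational linear pieces.
\end{enumerate}
The constants and the degrees of the polynomials depend only on $\tau$.
\end{theorem}

\section{Analysis}

\subsection{General Regret Guarantees}

The two inequalities in \eqref{eq:sandwich} remove the two costs described in the introduction.

\begin{theorem}[Regret transform]\label{thm:regret}
Let $(A,\rec)$ be lossless for $\ell$ with residual norm $N$.
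Let $\mathcal F$ be any class of predictors $\X\to\R^d$, and let $\mathcal H$ be any class of predictors $\X\to\R^m$ that contains $AF$ for each $F\in\mathcal F$.
Then for every distribution on $\X\times\Y$ and every $H:\X\to\R^m$,
\[
\E\,\ell(\rec(H(x)),y)-\inf_{F\in\mathcal F}\E\,\ell(F(x),y)
\ \le\
\E\,L(H(x),y)-\inf_{H'\in\mathcal H}\E\,L(H'(x),y).
\]
\end{theorem}
\begin{proof}
Compare the first terms using the first inequality in \eqref{eq:sandwich}, and the infima using the second.
\end{proof}

If $\mathcal F$ consists of linear predictors, kernel predictors, or networks with a linear last layer, then $\mathcal H$ can be the same kind of class with $m$ outputs.

We can now return to the problem studied in~\cite{hklz09}, where $y$ is binary and $k$-sparse and the goal is to estimate $\E[y|x]$.
Fix $\tau\in(0,1)$ and apply Corollary~\ref{cor:lip}(b) with $r=\sqrt k$, using sparsity parameter $\lceil4k/\tau^2\rceil$.
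This takes $m=O(k\tau^{-2}\log(ed/k))$ outputs.
Given $x$, the expected loss of $z$ is $\|z-\E[y|x]\|_2^2+2\tau\|z\|_1$ plus a constant.
It is minimized at $\soft_\tau(\E[y|x])$, and it exceeds its minimum by at least the squared distance to that point.
Hence, for every distribution,
\begin{equation}\label{eq:mean}
\E_x\big\|\rec(H(x))-\soft_\tau(\E[y|x])\big\|_2^2\ \le\ \E\,L(H(x),y)-\inf_{H'}\E\,L(H'(x),y),
\end{equation}
where the infimum is over all predictors.
As the regret tends to zero, every label probability above $\tau$ is recovered exactly, however much mass lies on the other labels.

Least-squares regression on $Ay$ cannot achieve this for any $m<d$.
Its optimal prediction is $A\E[y|x]$.
Take $v\in\ker A$ with $v_j\ne0$, and take $\mu$ in the interior of the convex hull of $\{0,e_1,\dots,e_d\}$ with $\mu_j>\tau$.
For small $s>0$, the means $\mu$ and $\mu+sv$ give the same prediction but have different thresholded values.

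\subsection{Linear Prediction}

An exact reduction would be of little use if the compressed loss were badly conditioned.
In fact, its Lipschitz constant is within a constant factor of that of $f$, so the usual rates carry over.

\begin{theorem}\label{thm:linear}
Let $\ell(z,y)=f(z,y)+\|z\|_1/\sqrt k$, where $f$ is convex and $1$-Lipschitz.
Let $A$ and $\rec$ be as in Theorem~\ref{thm:main}, and let $N=26\|\cdot\|_2$.
Consider any sequence $(x_t,y_t)_{t\le T}$ with $x_t\in\R^p$ and $\|x_t\|_2\le1$.
Starting from $W_1=0\in\R^{p\times m}$, update
\[
W_{t+1}=W_t-\frac{b}{26\sqrt T}\,x_tg_t^\top,\qquad g_t\in\partial L(W_t^\top x_t,y_t),
\]
where $b>0$.
Then for every $B\in\R^{p\times d}$ with $\|BA^\top\|_F\le b$,
\[
\sum_{t=1}^T\ell(\rec(W_t^\top x_t),y_t)\ \le\ \sum_{t=1}^T\ell(B^\top x_t,y_t)+26\,b\sqrt T .
\]
\end{theorem}
\begin{proof}
The functions $W\mapsto L(W^\top x_t,y_t)$ are convex and $26$-Lipschitz in the Frobenius norm.
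Online gradient descent with step size $\eta$ therefore has regret at most $b^2/(2\eta)+26^2\eta T/2$ against $BA^\top$~\cite{zinkevich03}.
For the stated step size this is $26b\sqrt T$.
Now apply Corollary~\ref{cor:lip}(a) and \eqref{eq:sandwich}.
\end{proof}

The learner stores $pm$ weights in place of $pd$, and $m$ does not depend on $T$.
For the random matrices of Section~\ref{sec:compression} and a fixed $B$, we have $\E\|BA^\top\|_F^2=\|B\|_F^2$, so the norm bound hides no dependence on $d$.

\subsection{Which Losses Can Be Compressed}

Let $\Y$ be the set of $k$-sparse vectors in $\{0,1\}^d$, where $1\le k\le d$.
Consider a one-against-all loss
\[
\ell(z,y)=\sum_{j=1}^d\phi_{y_j}(z_j),
\]
where $\phi_0,\phi_1:\R\to\R$ are convex and attain their minima.
If they have a common minimizer, a constant prediction is lossless.
Otherwise, after an affine change of variable and the addition of constants, we may assume that
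\begin{equation}\label{eq:normal}
\phi_0,\phi_1\ge0,\qquad\phi_0(0)=\phi_1(1)=0,\qquad\phi_0(t)>0\ \text{ for } t>0,\qquad\phi_1(t)>0\ \text{ for } t<1.
\end{equation}
These changes do not affect the least number of rows of a lossless pair, which we denote by $m^*(d,k)$.
The decoder may be any map, whether or not it is efficient or continuous.

\begin{theorem}\label{thm:dichotomy}
Assume \eqref{eq:normal}.
If $\phi_0'(0-)<0<\phi_0'(0+)$, then $m^*(d,k)=\Theta(k\log(ed/k))$, with constants that depend only on $\phi_0$ and $\phi_1$.
Otherwise, $m^*(d,k)=d$.
\end{theorem}

The squared, Huber, hinge, and squared hinge losses fall in the second case, so not even one output can be saved.
Adding a small multiple of $\|z\|_1$, in the normalization \eqref{eq:normal}, moves each of them to the first case.
The logistic loss does not attain its minimum; it is treated in Remark~\ref{rem:logistic}.

\section{Proofs}\label{sec:proofs}

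\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof-main}

We first recall the proof of \eqref{eq:width}.
Split the coordinates of $v$ into blocks $J_0,J_1,\dots$ of size $s$, in order of decreasing magnitude.
For $i\ge1$ we have $\|v_{J_i}\|_2\le s^{-1/2}\|v_{J_{i-1}}\|_1$, so $\sum_{i\ge1}\|v_{J_i}\|_2\le s^{-1/2}\|v\|_1$.
The RIP gives
\[
\sqrt{0.4}\,\|v_{J_0}\|_2\ \le\ \|Av_{J_0}\|_2\ \le\ \|Av\|_2+\sqrt{1.6}\,s^{-1/2}\|v\|_1 .
\]
Dividing by $\sqrt{0.4}$ and adding the other blocks gives \eqref{eq:width}.

The next lemma is the key step.
It splits the error of Algorithm~\ref{alg:rec} into two parts and bounds both by the amount of $\ell_1$ norm saved.

\begin{lemma}\label{lem:core}
Suppose $(A,\nu)$ has the $(K,1/4)$-NSP.
Fix $h\in\R^m$ and $z\in\R^d$, and let $w$, $\theta$, and $\wh z=\rec(h)$ be as in Algorithm~\ref{alg:rec}.
Put
\[
u=w-\wh z,\qquad v=z-w,\qquad G=\|z\|_1+2\nu(h-Az)-\|\wh z\|_1 .
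\]
Then $\|u\|_\infty\le\theta$, $\ \|u\|_1=K\theta\le G$, and $\|v\|_A\le4G$.
\end{lemma}
\begin{proof}
We have $|u_j|=\min\{|w_j|,\theta\}$.
So $\|u\|_\infty\le\theta$, $\|u\|_1=K\theta$, and $\|w\|_1=\|\wh z\|_1+K\theta$.
Let $r_z=\nu(h-Az)$ and $r_w=\nu(h-Aw)$.
The optimality of $w$ gives $\|z\|_1+r_z\ge\|\wh z\|_1+K\theta+r_w$.
Therefore
\begin{equation}\label{eq:gain}
G\ \ge\ K\theta+r_z+r_w\ \ge\ K\theta+\nu(Av).
\end{equation}
Let $U=\supp(\wh z)$, so that $|U|\le K$.
Since $z=\wh z+u+v$,
\[
\|z\|_1\ \ge\ \|\wh z+v\|_1-K\theta\ \ge\ \|\wh z\|_1+\|v\|_1-2\|v_U\|_1-K\theta .
\]
Thus $\|v\|_1\le G+K\theta+2\|v_U\|_1$.
Adding $\nu(Av)$ to both sides, and using \eqref{eq:gain} and the NSP, gives
$\|v\|_A\le2G+\frac12\|v\|_A$.
\end{proof}

Now let $A$, $K$, and $\nu$ be as in Theorem~\ref{thm:main}.
With $s=576k$, inequality \eqref{eq:width} gives $8\sqrt k\,\|v\|_2\le\|v\|_A$ for every $v$.
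For $|U|\le4k$, it follows that $\|v_U\|_1\le2\sqrt k\,\|v\|_2\le\frac14\|v\|_A$, so Lemma~\ref{lem:core} applies.
In its notation,
\[
\sqrt k\,\|u\|_2\ \le\ \sqrt{k\,\|u\|_1\|u\|_\infty}\ \le\ \sqrt{kK}\,\theta\ =\ \frac{K\theta}2\ \le\ \frac G2,
\qquad
\sqrt k\,\|v\|_2\ \le\ \frac{\|v\|_A}8\ \le\ \frac G2 .
\]
Hence $\sqrt k\,\|z-\wh z\|_2\le G$, which is the claim. \qed

\begin{remark}[Low-rank outputs]
Theorem~\ref{thm:main} also holds for $d_1\times d_2$ matrices.
The nuclear and Frobenius norms replace $\ell_1$ and $\ell_2$, rank replaces sparsity, and the thresholding acts on singular values.
Only one step changes.
If $\wh Z$ has rank at most $K$, Mirsky's inequality~\cite{mirsky60} gives
\[
\|\wh Z+V\|_*\ \ge\ \sum_j|\sigma_j(\wh Z)-\sigma_j(V)|\ \ge\ \|\wh Z\|_*+\|V\|_*-2\sum_{j\le K}\sigma_j(V),
\]
and $\sum_{j\le K}\sigma_j(V)$ takes the place of $\|v_U\|_1$.
The required RIP holds for $O(k(d_1+d_2))$ Gaussian measurements~\cite{cp11}.
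\end{remark}

\subsection{Proof of Corollary~\ref{cor:lip}}

For (a), we have $f(\rec(h),y)\le f(z,y)+\tau\sqrt k\,\|\rec(h)-z\|_2$.
Add $\tau\|\rec(h)\|_1$ to both sides and apply Theorem~\ref{thm:main}.

For (b), let $f(z,y)=\psi(\|z-y\|_2)$, where $\psi(s)=s^2$ for $s\le2r$ and $\psi(s)=4rs-4r^2$ for $s\ge2r$.
This function is $4r$-Lipschitz and is at most $\|z-y\|_2^2$.
Apply (a) to $f$ with penalty weight $2\tau$.
Projection onto the ball of radius $r$ increases neither the $\ell_1$ norm nor the distance to $y$.
After the projection, this distance is at most $2r$, so $f$ agrees with the squared loss.

For the lower bound, suppose $v\in\ker A$ has $\sqrt k\,\|v\|_2>\|v\|_1$.
For $y=v/\|v\|_2$, the loss of $sv$ tends to $-\infty$ as $s\to\infty$, and $\rec(0)$ cannot match it.
So $\sqrt k\,\|v\|_2\le\|v\|_1$ on $\ker A$.
For $k>1$ this forces $m\ge1$.
The Garnaev--Gluskin theorem~\cite{gg84,fpru10} states that, for an absolute constant $c\in(0,1]$ and $1\le m<d$, some nonzero $v\in\ker A$ satisfies
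\[
\|v\|_2\ \ge\ c\,\min\Big\{1,\sqrt{\ln(ed/m)/m}\Big\}\,\|v\|_1 .
\]
Let $k>c^{-2}$.
We may assume $m<k\ln(ed/k)$, which implies $m<d$ and $\ln(ed/m)\ge\frac12\ln(ed/k)$.
Then $m\ge c^2k\ln(ed/m)\ge\frac12c^2k\ln(ed/k)$. \qed

\subsection{Proof of Theorem~\ref{thm:sharp}}

Use the notation of Lemma~\ref{lem:core}, and let $S=\supp(y)$ and $U=\supp(\wh z)$.
Put $f_j(t)=\phi(t,y_j)-\tau|t|$, which is $2$-Lipschitz.
We bound $f_j(\wh z_j)-f_j(z_j)$ in three cases.
\begin{itemize}
\item If $j\notin S\cup U$, then $\wh z_j=0$ minimizes $f_j$, so the difference is at most $0$.
\item If $j\in U\setminus S$, then $\wh z_j$ lies between $0$ and $w_j$.
Thus $f_j(\wh z_j)\le f_j(w_j)$, and the difference is at most $2|v_j|$.
\item If $j\in S$, the difference is at most $2|u_j|+2|v_j|\le2\theta+2|v_j|$.
\end{itemize}
Both $S$ and $U$ have at most $K$ elements.
By the NSP and Lemma~\ref{lem:core},
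\[
\sum_j\big(f_j(\wh z_j)-f_j(z_j)\big)\ \le\ 2k\theta+4\rho\|v\|_A\ \le\ \Big(\frac{2k}K+16\rho\Big)G\ \le\ \tau G .
\]
Adding $\tau\|\wh z\|_1-\tau\|z\|_1$ to both sides gives $\ell(\wh z,y)-\ell(z,y)\le2\tau\nu(h-Az)$. \qed

\subsection{Proof of Theorem~\ref{thm:fast}}

Let $K=\lceil4k/\tau\rceil$, $\rho=\tau/32$, and $\eta=\rho/4$.
The plan is to solve the duals of the two programs, which have few variables, and to find violated constraints by list decoding.

\medskip\noindent{\bf The code.}
Let $q\ge2$ be the least power of two such that $q\ge64t/\eta^4$, where $t=\lceil\log_qd\rceil$.
By minimality, $q\log q=O(\log d)$.
Identify each label $j$, through its base-$q$ digits, with a distinct polynomial $P_j$ over $\F_q$ of degree less than $t$.

Choose vectors $\omega_\sigma\in\{\pm1\}^n$, one for each $\sigma\in\F_q$, with $|\omega_\sigma^\top\omega_{\sigma'}|\le\eta^2n/8$ for $\sigma\ne\sigma'$.
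By Hoeffding's inequality, each chosen vector excludes at most a $2e^{-\eta^4n/128}$ fraction of the cube.
A greedy search therefore succeeds with $n=O(\log q)$, in time $\mathrm{poly}(q)$.
Let $c_j\in\{\pm1\}^{qn}$ be the concatenation of $\omega_{P_j(\xi)}$ over $\xi\in\F_q$.
Distinct polynomials agree at fewer than $t$ points, so for $j\ne j'$,
\begin{equation}\label{eq:coherence}
\frac{|c_j^\top c_{j'}|}{qn}\ \le\ \frac tq+\frac{\eta^2}8\ \le\ \frac\rho2 .
\end{equation}

Let $D=2\lceil\log_2d\rceil+1$, and let $M$ be the least power of two with $M\ge16K$.
Draw independent hash functions $\pi_1,\dots,\pi_D$ from the labels to $\{1,\dots,M\}$, each with uniform and $K$-wise independent values.
Truncated random polynomials of degree less than $K$ over a binary field with at least $\max\{d,M\}$ elements will do.
The matrix $A$ has a block of $qn$ rows for each bucket $(i,b)$, and
\[
(Av)_{i,b}\ =\ \frac1{Dqn}\sum_{j:\,\pi_i(j)=b}v_jc_j .
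\]
Thus $m=DMqn=O(k\log^2d)$, and any column can be computed in time $\mathrm{poly}(k,\log d)$.

\medskip\noindent{\bf Proof of (a).}
We claim that, with probability at least $1-1/d$,
\begin{equation}\label{eq:expansion}
\sum_{i=1}^D|\pi_i(U)|\ \ge\ \frac{D|U|}2\qquad\text{for all } |U|\le K .
\end{equation}
Fix $U$ of size $s$ and reveal its $Ds$ hash values one at a time.
Each repeats an earlier value of the same function with conditional probability at most $1/16$.
The probability of at least $Ds/2$ repeats is therefore at most $2^{Ds}16^{-Ds/2}=2^{-Ds}$.
A union bound gives failure probability at most $\sum_{s\ge1}(d2^{-D})^s\le1/d$.

Assume \eqref{eq:expansion}, and fix $v$ and $|U|\le K$.
If $\pi_i(j)=b$, take the inner product of $(Av)_{i,b}$ with $c_j$ and use \eqref{eq:coherence} to get
\[
|v_j|\ \le\ D\|(Av)_{i,b}\|_1+\frac\rho2\sum_{j':\,\pi_i(j')=b}|v_{j'}| .
\]
Let $\mu_{i,b}$ be the largest $|v_j|$ with $j\in U$ and $\pi_i(j)=b$, or $0$ if there is none.
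Summing over buckets gives $\sum_{i,b}\mu_{i,b}\le D\|Av\|_1+\frac12\rho D\|v\|_1$.
On the other hand, \eqref{eq:expansion} gives
\[
\sum_{i,b}\mu_{i,b}\ =\ \int_0^\infty\sum_i\big|\pi_i(\{j\in U:|v_j|>s\})\big|\,ds\ \ge\ \frac D2\|v_U\|_1 .
\]
Hence $\|v_U\|_1\le\rho\|v\|_1+2\|Av\|_1$.
This is the $(K,\rho)$-NSP for $\nu=(2/\rho)\|\cdot\|_1$.

\medskip
The algorithms rest on the following lemma.

\begin{lemma}\label{lem:list}
Given a rational $g\in\R^m$ with $\|g\|_\infty\le1$, one can list all $j$ with $|g^\top a_j|\ge\eta$ in time polynomial in $k$, $\log d$, and the bit length of $g$.
The list has $\mathrm{poly}(k,\log d)$ elements.
\end{lemma}
\begin{proof}
Split $g$ into pieces $g_{i,b,\xi}\in\R^n$.
Call $(\xi,\sigma)\in\F_q^2$ a \emph{point} of the bucket $(i,b)$ if $|g_{i,b,\xi}^\top\omega_\sigma|\ge\eta n/2$.
Suppose a bucket has $l$ points with the same $\xi$.
Sum the corresponding vectors $\omega_\sigma$ with the appropriate signs and apply Cauchy--Schwarz.
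This gives
\[
(l\eta n/2)^2\ \le\ n\,(l\,n+l^2\eta^2n/8),
\]
so $l\le8/\eta^2$.
Each bucket thus has at most $8q/\eta^2$ points.

The number $g^\top a_j$ is the average, over $i$ and $\xi$, of the terms $g_{i,\pi_i(j),\xi}^\top\omega_{P_j(\xi)}/n\in[-1,1]$.
If $|g^\top a_j|\ge\eta$, then for some $i$ at least $\eta q/2$ of the $q$ terms have magnitude at least $\eta/2$.
So $P_j$ passes through at least $\eta q/2$ points of one bucket.

Given $n'$ distinct points of $\F_q^2$, the Guruswami--Sudan algorithm~\cite{gs99} lists, in time $\mathrm{poly}(n',q)$, all polynomials of degree less than $t$ that pass through more than $\sqrt{tn'}$ of them.
Our choice of $q$ gives $(\eta q/2)^2\ge2t\cdot8q/\eta^2$.
Run this algorithm on each of the $DM$ buckets and test each label it returns.
\end{proof}

We also use the equivalence of separation and optimization~\cite[Sections 6.4--6.5]{gls88}.
Suppose a rational polyhedron has a polynomial-time separation oracle whose inequalities have polynomially bounded bit length.
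Then a linear function that is bounded on it can be maximized exactly in polynomial time.
One can also find optimal dual multipliers supported on inequalities returned by the oracle.

\medskip\noindent{\bf Proof of (b).}
The first step of Algorithm~\ref{alg:rec} is the dual of the linear program
\[
\max\big\{g^\top h\ :\ \|g\|_\infty\le2/\rho,\ \ |g^\top a_j|\le1\text{ for all }j\big\}.
\]
To separate, first check the box constraint.
If it holds, apply Lemma~\ref{lem:list} to $\rho g/2$.
Since $\rho/2\ge\eta$, the list contains every $j$ with $|g^\top a_j|>1$.
The optimal multipliers give a minimizer $w$ with polynomially many nonzero entries.
We then find $\theta$ by sorting these entries.

\medskip\noindent{\bf Proof of (c).}
Subtracting a constant, assume $\phi(0,0)=0$.
Let $\phi_j^*(s)=\sup_{t'}\,(st'-\phi(t',y_j))$.
Since $N=(\tau/\eta)\|\cdot\|_1$, linear programming duality gives
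\[
L(h,y)\ =\ \max_{\|g\|_\infty\le\tau/\eta}\ g^\top h-\Phi(g),\qquad\text{where }\ \Phi(g)=\sum_j\phi_j^*(g^\top a_j).
\]
Any maximizer $g$ is a subgradient of $L(\cdot,y)$ at $h$.
It suffices to separate over the epigraph of $\Phi$ restricted to this box.

Let $g$ lie in the box.
If $y_j=0$ and $|g^\top a_j|\le\tau$, then sharpness implies that $\phi_j^*(g^\top a_j)=0$, with the supremum attained at $z_j=0$.
All other $j$ lie in $\supp(y)$ or are listed by Lemma~\ref{lem:list} applied to $\eta g/\tau$.
If, for one of them, $g^\top a_j$ lies outside the interval spanned by the slopes of $\phi(\cdot,y_j)$, we have found a violated linear constraint on the domain of $\Phi$.
Otherwise, each supremum is attained at a point $z_j$ that is $0$ or a breakpoint.
The resulting sparse vector $z$ satisfies
\[
\Phi(g')\ \ge\ g'^\top Az-\ell(z,y)\qquad\text{for all } g',
\]
with equality at $g'=g$.
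This evaluates $\Phi(g)$ and supplies a separating inequality whose bit length is polynomially bounded, independently of $g$. \qed

\subsection{Proof of Theorem~\ref{thm:dichotomy}}

Let $\alpha=\phi_0'(0+)$, $\beta=-\phi_0'(0-)$, and $\gamma=-\phi_1'(0+)$.
By \eqref{eq:normal} and convexity, $\alpha,\beta\ge0$ and $\gamma>0$.
Writing $t_+=\max\{t,0\}$, we also have
\begin{equation}\label{eq:tangents}
\phi_0(t)\ge\alpha t_+\qquad\text{and}\qquad\phi_1(t)\ge\phi_1(0)-\gamma t_+\qquad\text{for all } t.
\end{equation}
The identity matrix shows that $m^*\le d$.
In each lower bound below, $(A,\rec)$ is an arbitrary lossless pair.

\medskip\noindent{\bf The case $\alpha=0$.}
For $0<t<1$, let
\[
p(t)=\frac{\phi_0'(t+)}{\phi_0'(t+)-\phi_1'(t+)}\ \in\ (0,1).
\]
Right derivatives of convex functions are right-continuous, so $p(t)\to0$ as $t\downarrow0$.
Choose $t_0\in(0,1)$ with $p(t)<1/d$ on $(0,t_0)$, and let $z\in(0,t_0)^d$.
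Let $y=e_j$ with probability $p(z_j)$, and let $y=0$ with the remaining positive probability.
The expected loss is a sum of convex functions of single coordinates, and the $j$th has right derivative zero at $z_j$.
So $z$ minimizes the expected loss.

The vector $\rec(Az)$ does at least as well as $z$ on each of these $d+1$ labels, so it has exactly the same loss on each.
Therefore
\[
\ell(z,e_j)-\ell(z,0)\ =\ (\phi_1-\phi_0)(z_j)
\]
is determined by $Az$.
The function $\phi_1-\phi_0$ is strictly decreasing on $[0,1]$.
Thus $A$ is injective on an open cube, and $m\ge d$.

\medskip\noindent{\bf The case $\alpha>0$, $\beta=0$.}
Suppose $m<d$, and take $v\in\ker A$ with $v_j=1$ for some $j$.
Define $z$ by $z_j=0$ and $z_i=-|v_i|$ for $i\ne j$.
Both $z$ and $z+v$ are nonpositive outside coordinate $j$.
Since $\beta=0$, as $s\downarrow0$ we have
\[
\ell(sz,0)=o(s)\qquad\text{and}\qquad\ell(s(z+v),e_j)=\phi_1(0)-\gamma s+o(s).
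\]
The vector $\wh z=\rec(sAz)$ must meet both bounds.
The first, together with \eqref{eq:tangents}, gives $(\wh z_j)_+=o(s)$.
But then $\ell(\wh z,e_j)\ge\phi_1(\wh z_j)\ge\phi_1(0)-o(s)$, which contradicts the second.

\medskip\noindent{\bf The case $\alpha,\beta>0$: upper bound.}
Let $\wt\phi_0$ and $\wt\phi_1$ agree with $\phi_0$ and $\phi_1$ on $[0,1]$, and extend them continuously and linearly.
For $\wt\phi_0$, use slope $-\beta$ on the left and $\alpha$ on the right.
For $\wt\phi_1$, use slope $-\gamma$ on the left and $0$ on the right.
Let $[t]$ be the point of $[0,1]$ nearest to $t$.
By convexity,
\[
\phi_b([t])\ \le\ \wt\phi_b(t)\ \le\ \phi_b(t)\qquad\text{for } b\in\{0,1\},\ t\in\R.
\]
Let $\Lambda$ be a Lipschitz constant for $\phi_0$ and $\phi_1$ on $[-1,1]$, so that $\alpha,\beta,\gamma\le\Lambda$.
The loss built from $\wt\phi_0/\Lambda$ and $\wt\phi_1/\Lambda$ is $\tau$-sharp with $\tau=\min\{\alpha,\beta\}/\Lambda$.
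Theorem~\ref{thm:sharp} and Section~\ref{sec:compression} give a lossless pair for it with $O(k\log(ed/k))$ rows.
Clipping the output to $[0,1]^d$ makes the pair lossless for $\ell$.

\medskip\noindent{\bf The case $\alpha,\beta>0$: lower bound.}
Define a norm on the range of $A$ by $Q(h)=\min\{\|w\|_1:Aw=h\}$.
Put $c_0=\min\{\alpha,\gamma\}$ and $\epsilon=c_0/(4\Lambda)$.
We claim that if $S$ and $S'$ have size $n\le k$ and $i=|S\cap S'|\le\epsilon n$, then
\begin{equation}\label{eq:separated}
Q(A\one_S-A\one_{S'})\ \ge\ 4\epsilon n .
\end{equation}

Let $w$ be any vector with $A\one_S=A(\one_{S'}+w)$.
Put $V=S\setminus S'$, $V'=S'\setminus S$, and $p=\min\{\alpha/(\alpha+\gamma),1/2\}$.
For a set $J$, write $\Delta(z,J)=\ell(z,\one_J)-|J|\phi_1(0)$.
Since $(1-p)\alpha\ge p\gamma$, applying \eqref{eq:tangents} to each coordinate shows that every $\wh z\in\R^d$ satisfies
\[
p\,\Delta(\wh z,V)+p\,\Delta(\wh z,V')+(1-2p)\,\Delta(\wh z,\emptyset)\ \ge\ 0 .
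\]
Take $\wh z=\rec(sA\one_S)$ and let $s\downarrow0$.
Compare $\wh z$ with $s\one_S$ on the labels $\one_V$ and $0$, and with $s(\one_{S'}+w)$ on the label $\one_{V'}$.
This gives
\begin{align*}
\Delta(\wh z,V)&\le s\big(\alpha i-\gamma(n-i)\big)+o(s),\\
\Delta(\wh z,V')&\le s\big(\alpha i-\gamma(n-i)+\Lambda\|w\|_1\big)+o(s),\\
\Delta(\wh z,\emptyset)&\le s\alpha n+o(s).
\end{align*}
Substitute these bounds, divide by $s$, and use $2p(\alpha+\gamma)-\alpha=c_0$.
We obtain
\[
c_0n\ \le\ 2p(\alpha+\gamma)i+p\Lambda\|w\|_1\ \le\ \tfrac12c_0n+\tfrac12\Lambda\|w\|_1 .
\]
Hence $\|w\|_1\ge4\epsilon n$, which proves \eqref{eq:separated}.

Consider a family of sets of size $n\ge1$ with pairwise intersections at most $\epsilon n$.
The points $A\one_S$ lie in the $Q$-ball of radius $n$, and the open balls of radius $2\epsilon n$ around them are disjoint.
Comparing volumes, the family has at most $(1+1/(2\epsilon))^m$ members.

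To build a large family, form $n$ disjoint blocks of $b=\lfloor d/n\rfloor$ labels and pick one label from each.
A given choice shares more than $\epsilon n$ labels with at most $2^nb^{(1-\epsilon)n}$ choices.
Greedy selection therefore gives at least $2^{-n}b^{\epsilon n}$ sets.
This is at least $b^{\epsilon n/2}$ when $b\ge b_0=\lceil2^{2/\epsilon}\rceil$, and then $m=\Omega(n\log b)$.

If $d\ge b_0$, take $n=\min\{k,\lfloor d/b_0\rfloor\}$.
Either $n=k$ or $n=\Omega(d)$, and in both cases $n\log b=\Omega(k\log(ed/k))$.
If $d<b_0$, it is enough that $m\ge1$, which holds because no prediction has zero loss on both $0$ and $e_1$. \qed

\begin{remark}\label{rem:logistic}
The one-against-all logistic loss cannot be compressed even approximately.
Suppose $m<d$, and take $v$, $j$, and $z$ as in the second case above.
Let $z'=z-\frac12\one$.
The vectors $sz'$ and $s(z'+v)$ have the same image under $A$.
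As $s\to\infty$, their losses on the labels $0$ and $e_j$, respectively, tend to zero.
Any single prediction has loss at least $\ln2$ on one of these two labels.
\end{remark}

{\small
\begin{thebibliography}{99}

\bibitem{hklz09} D.~Hsu, S.~M.~Kakade, J.~Langford, and T.~Zhang. Multi-label prediction via compressed sensing. In \emph{NIPS}, 2009. arXiv:0902.1284.

\bibitem{db95} T.~Dietterich and G.~Bakiri. Solving multiclass learning problems via error-correcting output codes. \emph{Journal of Artificial Intelligence Research}, 2, 1995.

\bibitem{tl12} F.~Tai and H.-T.~Lin. Multilabel classification with principal label space transformation. \emph{Neural Computation}, 24(9), 2012.

\bibitem{mach19} T.~Medini, Q.~Huang, Y.~Wang, V.~Mohan, and A.~Shrivastava. Extreme classification in log memory using count-min sketch: a case study of Amazon search with 50M products. In \emph{NeurIPS}, 2019.

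\bibitem{zs23} J.~Zhang and C.~Scott. Label embedding via low-coherence matrices. arXiv:2305.19470, 2023.

\bibitem{nwkf24} E.~Nueve, B.~Waggoner, D.~Kimpara, and J.~Finocchiaro. Trading off consistency and dimensionality of convex surrogates for the mode. arXiv:2402.10818, 2024.

\bibitem{rta15} H.~G.~Ramaswamy, A.~Tewari, and S.~Agarwal. Consistent algorithms for multiclass classification with a reject option. arXiv:1505.04137, 2015.

\bibitem{crt06} E.~Cand\`es, J.~Romberg, and T.~Tao. Stable signal recovery from incomplete and inaccurate measurements. \emph{Communications on Pure and Applied Mathematics}, 59, 2006.

\bibitem{cdd09} A.~Cohen, W.~Dahmen, and R.~DeVore. Compressed sensing and best $k$-term approximation. \emph{Journal of the AMS}, 22, 2009.

\bibitem{kt07} B.~Kashin and V.~Temlyakov. A remark on compressed sensing. \emph{Mathematical Notes}, 82, 2007.

\bibitem{fr13} S.~Foucart and H.~Rauhut. \emph{A Mathematical Introduction to Compressive Sensing}. Birkh\"auser, 2013.

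\bibitem{rba20} V.~Roulet, N.~Boumal, and A.~d'Aspremont. Computational complexity versus statistical performance on sparse recovery problems. \emph{Information and Inference}, 9, 2020.

\bibitem{bcw11} A.~Belloni, V.~Chernozhukov, and L.~Wang. Square-root lasso: pivotal recovery of sparse signals via conic programming. \emph{Biometrika}, 98, 2011.

\bibitem{pj22} H.~B.~Petersen and P.~Jung. Robust instance-optimal recovery of sparse signals at unknown noise levels. \emph{Information and Inference}, 11, 2022.

\bibitem{mg82} J.~Misra and D.~Gries. Finding repeated elements. \emph{Science of Computer Programming}, 2, 1982.

\bibitem{achpwy13} P.~Agarwal, G.~Cormode, Z.~Huang, J.~Phillips, Z.~Wei, and K.~Yi. Mergeable summaries. \emph{ACM Transactions on Database Systems}, 38, 2013.

\bibitem{liberty13} E.~Liberty. Simple and deterministic matrix sketching. In \emph{KDD}, 2013.

\bibitem{bgiks08} R.~Berinde, A.~Gilbert, P.~Indyk, H.~Karloff, and M.~Strauss. Combining geometry and combinatorics: a unified approach to sparse signal recovery. In \emph{Allerton}, 2008.

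\bibitem{glr08} V.~Guruswami, J.~R.~Lee, and A.~Razborov. Almost Euclidean subspaces of $\ell_1^N$ via expander codes. In \emph{SODA}, 2008.

\bibitem{glps17} A.~Gilbert, Y.~Li, E.~Porat, and M.~Strauss. For-all sparse recovery in near-optimal time. \emph{ACM Transactions on Algorithms}, 13, 2017.

\bibitem{ci15} M.~Cheraghchi and P.~Indyk. Nearly optimal deterministic algorithm for sparse Walsh--Hadamard transform. arXiv:1504.07648, 2015.

\bibitem{dipw10} K.~Do~Ba, P.~Indyk, E.~Price, and D.~Woodruff. Lower bounds for sparse recovery. In \emph{SODA}, 2010.

\bibitem{fpru10} S.~Foucart, A.~Pajor, H.~Rauhut, and T.~Ullrich. The Gelfand widths of $\ell_p$-balls for $0<p\le1$. \emph{Journal of Complexity}, 26, 2010.

\bibitem{bddw08} R.~Baraniuk, M.~Davenport, R.~DeVore, and M.~Wakin. A simple proof of the restricted isometry property for random matrices. \emph{Constructive Approximation}, 28, 2008.

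\bibitem{zinkevich03} M.~Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In \emph{ICML}, 2003.

\bibitem{mirsky60} L.~Mirsky. Symmetric gauge functions and unitarily invariant norms. \emph{Quarterly Journal of Mathematics}, 11, 1960.

\bibitem{cp11} E.~Cand\`es and Y.~Plan. Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. \emph{IEEE Transactions on Information Theory}, 57, 2011.

\bibitem{gg84} A.~Garnaev and E.~Gluskin. On widths of the Euclidean ball. \emph{Soviet Mathematics Doklady}, 30, 1984.

\bibitem{gs99} V.~Guruswami and M.~Sudan. Improved decoding of Reed--Solomon and algebraic-geometry codes. \emph{IEEE Transactions on Information Theory}, 45, 1999.

\bibitem{gls88} M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.

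\end{thebibliography}
}

\end{document}
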